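\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\re}{\mathop{\mathrm{Re}}}
\newcommand{\im}{\mathop{\mathrm{Im}}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\supp}{\mathop{\mathrm{supp}}}
\newcommand{\Prob}{\mathop{\mathrm{Prob}}}
\newcommand{\Av}{\mathop{\mathrm{Av}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Z}{{\bf Z}}
\newcommand{\R}{{\bf R}}
\newcommand{\sect}[1]{\bigskip{\bf #1}.}
\newcommand{\stat}[2]{\medskip\noindent{\bf #1.} {\em #2}\medskip}

\title{Two-Dimensional Limit Spectrum of the Non-Hermitian Anderson Model\\
with a Full-Support Potential in Dimensions $d\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the Hatano--Nelson model on a large torus of dimension $d\ge2$. The potential is independent and identically distributed. Its density is bounded, is bounded away from zero on every finite interval, and has a finite moment of some positive order; Gaussian and Cauchy potentials of any width are examples. For every value of the imaginary vector potential we prove that, off the real axis, the support of the limit eigenvalue distribution is the closure of an open set. Thus it either has no non-real part or fills a planar region. Outside the support, the logarithmic potential is given by the formula $\max(a,\Phi)$ found by Goldsheid and Khoruzhenko in one dimension, with an explicit constant $a$. The non-real part of the curve $\Phi=a$, which carries the complex eigenvalues in one dimension, lies in the interior of the support.
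\end{abstract}

\sect{1} Hatano and Nelson \cite{HN} observed that an imaginary vector potential drives the eigenvalues of a random Schr\"odinger operator off the real axis. In one dimension the resulting picture is well understood. Goldsheid and Khoruzhenko \cite{GK} proved that the limit eigenvalue distribution has logarithmic potential $\max(a,\Phi(z))$, where $a$ is a constant and $\Phi$ is the potential of the Hermitian density of states. The complex eigenvalues therefore gather on the curve $\Phi=a$. The eigenvalues that remain real were described by Goldsheid and Sodin \cite{GS}, who also state a result on real eigenvalues in the localised regime in higher dimensions.

The original problem of flux lines in a bulk superconductor corresponds to $d=2$. There, simulations and heuristic arguments suggest that the complex eigenvalues occupy a region of the plane \cite{HN,NS}. A formula for their density was proposed for the Cauchy potential in \cite{BZ}, but its derivation was shown in \cite{M} to fail for $d>1$. Simulations on strips show one loop of eigenvalues per channel \cite{Mo}, so one has to rule out that these loops merge, or leave gaps, as the width grows. The spectrum of the operator on the infinite lattice \cite{Da} is no guide, because it is typically two-dimensional already when $d=1$.

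In this paper we prove that, for potentials of full support and $d\ge2$, the complex part of the limit spectrum is a planar region whenever it is present. No restriction is placed on the strength of the disorder or of the field. The model is the site-random one,
\begin{equation}\label{model}
({\cal H}\psi)(x)=q_x\psi(x)-\sum_{|u|=1}e^{g\cdot u}\psi(x+u),\qquad x\in(\Z/L\Z)^d,\quad g\in\R^d .
\end{equation}
The following assumptions hold throughout: {\em $d\ge2$, and the $q_x$ are independent real random variables with a common bounded density, which is bounded away from zero on every finite interval and has a finite moment of some positive order.} We write $\av{\cdot}$ for expectation.

\sect{2} Let $\nu_L$ be the normalised counting measure of the eigenvalues of ${\cal H}$. Its potential is $L^{-d}\log|\det({\cal H}-z)|$. As a preliminary step we check in Section 3 that
\[
F(z,g)=\lim_{L\to\infty}L^{-d}\av{\log|\det({\cal H}-z)|}
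\]
exists and is continuous, and that with probability one $\nu_L$ converges weakly to $\nu=(2\pi)^{-1}\Delta_zF$. As in \cite{GK}, the support of $\nu$ is called the limit spectrum. We omit an argument of $F$ when it is fixed.

Let $N(\lambda)$ be the integrated density of states at $g=0$, and put
\begin{equation}\label{Phia}
\Phi(z)=\int\log|z-\lambda|\,dN(\lambda),\qquad
a=\int_{[0,2\pi]^d}\log\Big|\sum_{j=1}^de^{|g_j|+i\theta_j}\Big|\frac{d\theta}{(2\pi)^d}.
\end{equation}
Thus $\Phi(z)=F(z,0)$, and $a=\max(|g_1|,|g_2|)$ if $d=2$. Under the assumptions of Section 1, the following two theorems hold for every $g$.

\stat{Theorem 1}{$F(z)\ge\max(a,\Phi(z))$ for all $z$, with equality at every $z$ outside the limit spectrum.}

\stat{Theorem 2}{If $z$ is not real and $F(z)=\Phi(z)$, then $\Phi(z)>a$.}

They determine the limit spectrum in terms of the open set ${\cal U}=\{z:F(z)>\max(a,\Phi(z))\}$:
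\begin{equation}\label{sp}
\supp\nu=\overline{\cal U}\cup\{E\in\R:\Phi(E)\ge a\},\qquad
\{z\notin\R:\Phi(z)=a\}\subset{\cal U}.
\end{equation}
Indeed, Theorem 1 gives $\overline{\cal U}\subset\supp\nu$, and Theorem 2 gives the inclusion on the right. Off $\overline{\cal U}$ we have $F=\max(a,\Phi)$. This function is harmonic near the non-real points of that set, since $\Phi\ne a$ there, and near real points with $\Phi<a$. It is not harmonic near real points with $\Phi\ge a$, because $\supp dN=\R$ and $\Phi$ increases strictly with $|\im z|$.

So {\em every non-real point of the limit spectrum is a limit of its interior points}. In particular the limit spectrum has no isolated non-real arcs. Its interior is non-empty whenever $a>\min_{\R}\Phi$.

The proof of Theorem 1 occupies Sections 3--7. Suppose that $F$ is harmonic on a disc in ${\cal U}$. We construct an infinite-volume Green function and use $F>a$ to show that any finite set of sites can be deleted from it. Large values of the potential occasionally leave a site with only one effective neighbour. Such sites produce a positive density of eigenvalues unless the determinant, as a polynomial in the potentials, has no zeros in a product of half-planes. But this property makes it cheap to cut a large cube out of the lattice, contrary to $F>\Phi$. Theorem 2 is proved in Section 8.

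Several ideas come from elsewhere. The function $F(z,\cdot)$ is a random analogue of the Ronkin function of periodic models \cite{KOS}; the cases $F=\Phi$ and $F=a$ correspond to the gaseous and frozen phases of dimers. Averaging over one potential is used as in \cite{AM}, and the function $h$ below is modelled on the Busemann functions of first-passage percolation \cite{DH}. We also use the Kac--Rice method, the half-plane property and an inequality of Sz\'asz \cite{COSW}, and an entropy argument in the manner of Furstenberg and Ledrappier \cite{FL}.

\sect{3} Put $M={\cal H}-z$, $Z=\det M$ and $G=M^{-1}$. A subscript denotes a principal submatrix, and $\|A\|_*$ is the largest modulus of a minor of $A$, the empty minor being $1$. In Sections 3 and 4 we also need complex $g$. Constants $C,c>0$ are locally uniform in $z$ and $\re g$, unless stated otherwise.

Let $P\ne0$ be a polynomial in $n$ of the $q_x$, of degree at most one in each, and let $[P]$ be the largest modulus of a coefficient. For some $s_0>0$,
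\begin{equation}\label{poly}
\av{\exp\big(s_0\big|\log(|P|/[P])\big|\big)}\le C^n .
\end{equation}
This follows by integrating one variable at a time. The bounds needed are $\av{(1+|q|)^{s_0}}\le C$ and $\av{|q-v|^{-s_0}}\le C(1+|v|)^{-s_0}$ for complex $v$, and both hold for small $s_0$.

By the case $n=1$, the martingale differences of $\log|P|$ have uniformly bounded conditional exponential moments. So a deviation of size $t$ from the mean has probability at most $2e^{-c\min(t,t^2/n)}$. For any family of $e^{Cr^{d-1}}$ non-zero minors $D$ within a cube of side $r$, it follows that
\begin{equation}\label{conc}
\av{\max_D\big|\log|D|-\av{\log|D|}\big|}\le Cr^{d-1/2}.
\end{equation}

As a function of the entry $M(y,y')$, the entry $G(x,o)$ is a ratio of two affine functions, with derivative $-G(x,y)G(y',o)$. Suppose that $M(y,y')$ contains an independent summand with a bounded density on the line or in the plane, as it does when $y=y'$. Taking the logarithmic derivative gives
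\begin{equation}\label{tri}
|G(x,y)G(y',o)|\le K|G(x,o)|,\qquad \Prob\{K>t\}\le C/t .
\end{equation}

Next we cut the lattice. Regard the off-diagonal entries of $M$ as weights of directed edges $e=(e^-,e^+)$. Let ${\cal E}$ be a set of edges; parallel edges and loops are allowed. Let $M^0$ be $M$ with their weights subtracted. For a real function $h$ on sites and $\alpha\subset{\cal E}$, put $h(\alpha)=\sum_{e\in\alpha}h(e^+)$.

For $\alpha,\beta\subset{\cal E}$ of equal size, delete from $M$ the rows $e^-$, $e\in\alpha$, and the columns $e^+$, $e\in\beta$. Let $\mu(\alpha,\beta)$ be the resulting minor multiplied by $e^{h(\alpha)-h(\beta)}$. It is taken to be zero if a row or column is listed twice. Define $\mu^0$ from $M^0$ in the same way. Expansion in the weights gives
\[
\mu(\alpha,\beta)=\sum_{\xi\subset{\cal E}\setminus(\alpha\cup\beta)}\pm\,\mu^0(\alpha\cup\xi,\beta\cup\xi)\prod_{e\in\xi}M_e ,
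\]
and a similar formula with $\mu$ and $\mu^0$ interchanged. By Jacobi's formula for minors of the inverse,
\begin{equation}\label{cut0}
\log\max|\mu^0|=\log|Z|+\log\|\Gamma^h\|_*+O(|{\cal E}|),\qquad
\Gamma^h(f,e)=e^{h(e^+)-h(f^+)}G(f^+,e^-).
\end{equation}

A {\em datum} for a set $X$ is a pair $b=(\alpha,\beta)$ of equally large sets of edges, leaving and entering $X$ respectively. Let $D_X(b)$ be the corresponding minor of $M_X$, and put
\[
\Psi_X(h)=\max_b\,\big[\log|D_X(b)|+h(\alpha)-h(\beta)\big].
\]
This is a convex function of $h$. If ${\cal E}$ consists of the edges between the parts $X_j$ of a partition, Eq.~(\ref{cut0}) becomes
\begin{equation}\label{cut}
\sum_j\Psi_{X_j}(h)=\log|Z|+\log\|\Gamma^h\|_*+O(|{\cal E}|).
\end{equation}

We shall probe the system with a sparse perturbation. Let $\Lambda_R=[-R/2,R/2)^d$, and let $S_R$ be the set of endpoints of edges leaving $\Lambda_R$. Fix finitely many scales $R$, all powers of two, and weights $\lambda_R>0$. For each $R$ and each site $x$, independently with probability $w\lambda_RR^{-d}$, add to $M$ a matrix $W$ on $x+S_R$ with independent entries uniform in the unit disc. Each added entry counts as a separate edge. Write $f_L(w)=L^{-d}\av{\log|Z|}$ for this ensemble.

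Let $o$ be an independent uniformly distributed site and put $h(x)=\log|G(x,o)|$. This is a stationary field. It is integrable, since a shortest path shows that the relevant minor is a non-zero polynomial. By Eq.~(\ref{tri}),
\begin{equation}\label{gauge}
|G(x,y)|\le Ke^{h(x)-h(y)} .
\end{equation}

\stat{Lemma 1}{Let $X$ be a cube of large side $r$. For small $w$ and large $L$, depending on $r$, the scales and the weights,
\begin{equation}\label{L1}
\av{|\nabla h|}\le C,\qquad r^{-d}\av{\Psi_X(h)}\le f_L(w)+Cr^{-1}\log r .
\end{equation}
Here $\Psi_X$ may be computed with or without the added entries, and $C$ does not depend on the scales or weights.}

\noindent{\em Proof.} Put $m=\av{|\nabla h|}$. Use Eq.~(\ref{gauge}) for lattice edges, and Eq.~(\ref{tri}) for added edges and loops. This gives
\[
\log\|\Gamma^h\|_*\le|{\cal E}|\log(|{\cal E}|K')+\sum_{\text{lattice }e\in{\cal E}}|h(e^+)-h(e^-)|,
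\]
where, given ${\cal E}$, the mean of $\log K'$ is at most $C\log|{\cal E}|$.

Halve all sides of a box $Y$ of size $\ell$, and compare Eq.~(\ref{cut}) for the partition $\{Y^c,Y\}$ and for its refinement. Since $\|\cdot\|_*\ge1$, the sum of $\Psi$ over the pieces exceeds $\Psi_Y$ by at most $C\ell^{d-1}(\log\ell+m)$ in mean. For small $w$ the added edges only change the constant.

Starting from the torus, halve repeatedly until the sides are of order $r^2$. Then divide each box into $r$-cubes and a fraction $O(1/r)$ of single sites, cutting the remaining added edges if desired. Single sites have $\av\Psi\ge-C$, and $f_L(w)\le C$ by Hadamard's inequality. Summing the errors, we obtain
\[
r^{-d}\av{\Psi_X(h)}\le f_L(w)+Cr^{-1}(\log r+m).
\]

To bound $m$, let ${\cal E}$ consist of the edges crossing the boundary of $X$, the added edges in $X$, and a loop of weight zero at each site of $X$. Compare Eq.~(\ref{cut0}) with Eq.~(\ref{cut}) for $\{X^c,X\}$. We find that $M^h(x,y)=e^{h(y)-h(x)}M(x,y)$, without added entries, satisfies
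\[
\av{\log\|M_X^h\|_*}\le\av{\Psi_X(h)}+Cr^d\log r+Cr^{d-1}m .
\]
Well separated edges, oriented so that $h$ increases, give a diagonal submatrix of $M^h_X$. So the left side is at least $(cm-C)r^d$. Taking $r$ to be a large constant gives $m\le C$. $\Box$

\medskip
Take $w=0$. By stationarity, $\av{\log|D_X(b)|}\le\av{\Psi_X(h)}$ for each $b$. Call a datum {\em periodic} if $\beta$ is obtained from $\alpha$ by translating each edge to the opposite face. The determinant on the torus of side $r$ expands in minors with periodic data. Therefore Eqs.~(\ref{conc}) and (\ref{L1}) give, for all large $L$,
\begin{equation}\label{chain}
f_r(0)-Cr^{-1/2}\le r^{-d}\max_{b\ \rm periodic}\av{\log|D_X(b)|}\le r^{-d}\av{\Psi_X(0)}\le f_L(0)+Cr^{-1/2}.
\end{equation}
Hence the limit $F$ exists, and
\begin{equation}\label{rate}
f_L(0)\le F+CL^{-1/2}.
\end{equation}

In a cube, $g$ can be removed by a diagonal conjugation, so each $\log|D_X(b)|$ is an affine function of $\re g$. Thus $F$ depends only on $\re g$ and is convex in it. Also, in mean and uniformly for bounded $y\in\R^d$,
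\begin{equation}\label{affine}
r^{-d}\Psi_X(x\mapsto y\cdot x)\to F(g+y).
\end{equation}
Transposition shows that $F$ is even in $g$, so $F\ge\Phi$.

The function $u(v)=\av{\log|q-v|}$ is uniformly continuous. Changing $z$ at one site at a time shows that the $f_L(0)$ are equicontinuous in $z$. The deviation bound gives almost sure convergence of $L^{-d}\log|Z|$ for each $z$. By Fubini's theorem and compactness of subharmonic functions \cite{Ho}, the convergence holds in $L^1_{\rm loc}$. Hadamard's inequality and $F\ge\Phi$ show that $\nu$ has mass one. So $\nu_L\to\nu$ weakly.

We now identify the role of $a$. For real $g$ and $\tau\in\{\pm1\}^d$, let $A_\tau$ be the part of $M$ consisting of the hops in the directions $\tau_je_j$. Let $a_\tau$ be the mean logarithm of the modulus of its symbol. By Jensen's formula $a_\tau\le a$, with equality when $\tau_jg_j\ge0$ for all $j$.

For this $\tau$, the average of $\log|\det A_\tau|$ over twisted periodic boundary conditions on $X$ is $r^da$. So some datum gives a minor of $A_\tau$ of modulus at least $e^{r^da-Cr^{d-1}}$. In this minor the sum of $\tau\cdot x$ over the columns exceeds that over the rows by the number of rows. Hence only the hops of $A_\tau$ contribute to the same minor of $M$. We have found a datum $b_*$ with
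\begin{equation}\label{sat}
\log|D_X(b_*)|\ge r^da-Cr^{d-1}\quad\text{for all potentials.}
\end{equation}
Thus $F\ge a$, and the inequality in Theorem 1 is proved.

At the field $g+T\tau$, the matrix $e^{-T}M$ tends to $A_\tau$ as $T\to\infty$. Fischer's inequality, applied to the rows in each cube, gives
\[
\limsup_{T\to\infty}\,[F(g+T\tau)-T]\le\tfrac12r^{-d}\log\det(A_\tau A_\tau^*)_X .
\]
The upper limit of the right side as $r\to\infty$ is at most $a_\tau$, by the first Szeg\H{o} limit theorem. Consequently,
\begin{equation}\label{interior}
F(g)>a\quad\Longrightarrow\quad|\rho|_1<1\ \text{ for every subgradient $\rho$ of $F$ at $g$.}
\end{equation}

\sect{4} The next step is to show that the sparse perturbation has little effect. We have
\[
f_L'(w)=\sum_R\lambda_RR^{-d}\av{\log|\det(1+WG_{S_R})|},
\]
where $G$ is conditioned on the absence of this particular $W$. That event has probability at least $1/2$. Jensen's formula in the entries of $W$ gives
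\begin{equation}\label{Wlow}
\av{\log|\det(1+WG_{S_R})|}_W\ge\max\big(0,\ \log\|G_{S_R}\|_*-CR^{d-1}\big).
\end{equation}
In the other direction, Eq.~(\ref{gauge}) gives
\begin{equation}\label{Wup}
f_L'(w)\le C\sum_R\lambda_RR^{-1}\Big(\log R+\max_{x\in S_R}\av{|h(x)-h(0)|}\Big)\le C\sum_R\lambda_R .
\end{equation}

\stat{Lemma 2}{Let $g$ be real and $F(z,g)>a$. There are numbers $\delta_R(z)\le C$, tending to zero as $R\to\infty$, such that for any finite set of scales and weights
\[
\limsup_{w\to0}\ \limsup_{L\to\infty}\ w^{-1}\big(f_L(w)-F\big)\le\sum_R\lambda_R\delta_R(z).
\]}

\noindent{\em Proof.} Choose a subgradient $\rho$ at $g$, and let ${\cal K}$ be the set of real $\zeta$ with $F(\zeta)=F(g)+\rho\cdot(\zeta-g)$. This set is convex. It is compact, because $|\rho|_1<1$ and $F(\zeta)\ge a(\zeta)\ge|\zeta|_\infty$. So $g$ is a convex combination of finitely many extreme points of ${\cal K}$.

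The function $f_L(w)$ is plurisubharmonic in the complex field and periodic in its imaginary part. Its supremum over the imaginary part is therefore convex in the real part. Since $F$ is affine on ${\cal K}$, it suffices to prove the estimate at fields $\zeta+i\theta$, uniformly in $\theta$, for an extreme point $\zeta$. We work at such a field.

Let $y$ be the average of $\nabla h$ over $[0,r^2)^d$, so that $\av y=0$. For a periodic datum, $h(\alpha)-h(\beta)$ is a sum of $O(r^{d-1})$ terms $\pm(h(x+re_j)-h(x))$. Define $\rho_b$ so that this sum is $r^d\rho_b\cdot\nabla h$ when $h$ is affine, and put
\[
F_r(y)=\max_{b\ \rm periodic}\big[r^{-d}\av{\log|D_X(b)|}+\rho_b\cdot y\big].
\]
By Eq.~(\ref{chain}), these convex functions tend to $F(\zeta+y)$ locally uniformly.

Average $r^{-d}\Psi_{x+X}(h)$ over $x\in[0,r^2)^d$. The average of each difference $h(x'+re_j)-h(x')$ is $ry_j$, up to terms from a boundary layer of width $O(r)$. By Eq.~(\ref{conc}) and $\av{|\nabla h|}\le C$, the result is at least $F_r(y)$, up to an error of mean $O(r^{-1/2})$. Now Eqs.~(\ref{L1}), (\ref{rate}) and (\ref{Wup}) give, for small $w$ and large $L$,
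\begin{equation}\label{breg}
\av{F_r(y)-F(\zeta)-\rho\cdot y}\le Cr^{-1/2}.
\end{equation}

The function in brackets is convex, and its limit is non-negative and vanishes exactly on ${\cal K}-\zeta$. For each $\varepsilon>0$ and large $r$, it is therefore at least $c_\varepsilon\mathop{\rm dist}(y,{\cal K}-\zeta)$ when this distance exceeds $\varepsilon$, and at least $-o(1)$ otherwise. So the mean distance of $y$ from ${\cal K}-\zeta$ tends to zero. A probability measure on ${\cal K}-\zeta$ whose mean is the extreme point $0$ is concentrated at $0$. Hence $\av{|y|}\le\varepsilon_r$, where $\varepsilon_r\to0$ depends only on $z$, $\zeta$ and $\rho$.

Comparing $h$ with its averages over cubes of side $r^2$, we get
\[
\av{|h(x)-h(0)|}\le Cr^2+C\varepsilon_r|x| .
\]
Take $r=[R^{1/4}]$ in Eq.~(\ref{Wup}) and integrate in $w$. $\Box$

\medskip
Since $F$ is continuous, $\rho$ and the extreme points can be chosen measurably in $z$. The same then holds for $\delta_R(z)$.

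\sect{5} From now on $g$ is real. Suppose that the equality in Theorem 1 fails. By continuity and symmetry there is a disc ${\cal D}$, with closure in the upper half-plane and in ${\cal U}$, on which $F$ is harmonic. Constants may depend on ${\cal D}$.

A {\em state} will mean a random triple $(z,q,G)$, with $z$ uniform in ${\cal D}$ and $G$ a matrix on $\Z^d$, which is an entrywise limit in law of finite-volume triples. The finite matrices may be modified, provided that each fixed cube is unaffected with probability tending to one. The event of being unaffected is required to be independent of $q$.

In a state $MG=GM=I$. Ratios of minors to $Z$ pass to the limit, and so does Eq.~(\ref{cut}). If $q$ is replaced by $v$ on a finite set $U$, the determinant is multiplied by $\det(1+\mathop{\rm diag}(v-q)G_U)$. The top coefficient of this polynomial is $\det G_U$; it corresponds to deleting $U$. The law of a state is invariant under {\em resampling}, that is, under replacing $q_U$ by an independent copy and updating $G$ by the resolvent identity. So an almost sure property holds for Lebesgue-almost all real values of $q_U$.

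Call a state {\em tame} if $\sup_xR^{-d}\av{\log\|G_{x+S_R}\|_*}\to0$ along some sequence of powers of two. Let $O_x(h)$ be the limit of $\Psi_{(x+\Lambda_R)^c}(h)-\log|Z|$. In a tame state, Eqs.~(\ref{cut}) and (\ref{affine}) give
\begin{equation}\label{out}
O_x(0)\le-R^dF+o(R^d)
\end{equation}
along that sequence. The error is $o(R^d)$ in mean, uniformly in $x$.

\stat{Lemma 3}{In a tame state, almost surely $\det G_U\ne0$ for every finite set $U$.}

\noindent{\em Proof.} By resampling it is enough to treat cubes. Delete the sites of a cube in lexicographic order. At the first failure we have a finite set $U$ with connected complement and $\det G_U\ne0$, and a site $x_0\notin U$ with $G'(x_0,x_0)=0$. Here $G'$ is the Schur complement of $G_U$. It is a two-sided inverse of $M$ restricted to $U^c$.

Resampling $q_y$, as in Eq.~(\ref{tri}), shows that almost surely $G'(x,y)G'(y,o)\ne0$ implies $G'(x,o)\ne0$. Put $V=\{x:G'(x,x_0)\ne0\}$ and $V'=U^c\setminus V$. Both sets are non-empty, and $G'(V',V)=0$. In particular $G(V^c,V)$ has finite rank.

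We first show that $V$ has the growth properties of one side of a minimal surface. Let $V_n$ and $V'_n$ be the intersections with $[-n,n]^d$. Then
\[
M(V_n,V_{n+1})G'(V_{n+1},V_n)=I,\qquad M(V'_n,V_{n+1})G'(V_{n+1},V_n)=0 .
\]
So $M(V_n',V_{n+1})$ has rank at most $|V_{n+1}|-|V_n|$. Choosing well separated edges, we see that this rank is at least $c$ times the number of edges between $V'_n$ and $V_{n+1}$. Hence $V$ is infinite and has $O(n^{d-1})$ boundary edges in $[-n,n]^d$. The isoperimetric inequality gives
\[
|V_n|^{1-1/d}\le C\big(|V_{n+1}|-|V_{n-1}|+|U|\big),
\]
and so $|V_n|\ge cn^d$ for large $n$. Using $G'M=I$, we get the same for $V'$.

Let $\phi$ be the indicator of $V$, and let $\phi_r$ be its moving average over $r$-cubes, where $r$ is a power of two. Divide $x+\Lambda_R$ into $r$-cubes $X$. Let $\Av$ denote the average over $x\in[0,R/4)^d$, and let $\chi$ be the averaged indicator of $x+\Lambda_R$. It equals one on $\Lambda_{R/2}$, and $|\nabla\chi|\le C/R$. By the Poincar\'e inequality,
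\[
P:=\sum\chi\,|\nabla\phi_r|_\infty\ge cR^{d-1}.
\]

Apply Eq.~(\ref{cut}) with $h=T\phi$ and let $T\to\infty$. Because $G(V^c,V)$ has finite rank,
\[
\lim T^{-1}\log\|\Gamma^{T\phi}\|_*\le O(1)+\sum_{e\in{\cal E}}|\phi(e^+)-\phi(e^-)| .
\]
The average $\Av$ of the last sum is $O(R^{d-1}/r)$. In each $X$, the datum consisting of all crossing edges in one direction $\pm e_j$ has a triangular, non-zero minor. So $\lim T^{-1}\Psi_X(T\phi)\ge|\sum_X\nabla\phi|_\infty$, up to terms of the same sum. This bounds the slope of $O_x(T\phi)$ at $T=\infty$. By convexity, for all $T\ge0$ and large $R$,
\begin{equation}\label{wall1}
\Av O_x(T\phi)\le\Av O_x(0)-T\big(P-CR^{d-1}/r\big).
\end{equation}

We contradict this by smoothing $\phi$. By Eq.~(\ref{interior}) there are $\kappa,\delta>0$, depending on $z$, such that
\[
F(g+y)\le F(g)+(1-\kappa)|y|_\infty\quad\text{for }|y|_\infty\le\delta .
\]
Let $\tilde\phi$ be $\phi_r$ averaged twice over cubes of side $\ell=[\varepsilon R]$, and take $T=\delta\ell$. The bound on the boundary of $V$ gives
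\[
\sum\chi\,|\nabla\tilde\phi|_\infty\le P+C\varepsilon R^{d-1},\qquad
\Av\big|O_x(T\tilde\phi)-O_x(T\phi)\big|\le C\varepsilon TR^{d-1}.
\]
On each $X$ the function $T\tilde\phi$ is affine up to $o(1)$, with slope at most $\delta$. By Eq.~(\ref{affine}) and the ergodic theorem,
\[
\Av\sum_X\Psi_X(T\tilde\phi)\le R^d(F+\varepsilon_r')+(1-\kappa)TP+C\varepsilon TR^{d-1}
\]
for large $R$, where $\varepsilon_r'\to0$ as $r\to\infty$.

On the other hand, Eq.~(\ref{cut}) gives $O_x(T\tilde\phi)+\sum_X\Psi_X(T\tilde\phi)\ge-CR^d/r$. Take a subsequence of $R$ along which the average of Eq.~(\ref{out}) holds almost surely. Combining these estimates with Eq.~(\ref{wall1}) yields
\[
\delta\varepsilon\,(c\kappa-C\varepsilon-C/r)\le\varepsilon'_r+C/r .
\]
This is false if $\varepsilon$ is small and then $r$ is large. $\Box$

\sect{6} We now use the harmonicity of $F$. Let $\Omega$ consist of the site $e_1$ and its neighbours other than $0$. With $\Omega$ deleted, the determinant is proportional to $q_0-\Xi$, where $\Xi$ does not depend on $q_0$ or $q_\Omega$. By Lemma 3, $\Xi$ is well defined in every tame state. Fix an open disc ${\cal O}$ whose closure lies in the strip $-1/\im z<\im\omega<0$ for all $z\in\overline{\cal D}$. Fix also a non-zero smooth function $\chi\ge0$ with compact support in ${\cal D}$.

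\stat{Lemma 4}{There is a tame state in which $\Xi\notin{\cal O}$ almost surely on the event $\chi(z)>0$.}

\noindent{\em Proof.} By Lemma 2 and dominated convergence, choose scales $R_k$ and weights $\lambda_k\to\infty$ with
\[
\sum_k\lambda_k\Big(R_k^{-1}+\int_{\cal D}\delta_{R_k}\Big)<\infty .
\]
At stage $n$ we use the first $n$ scales.

We make one more modification. Take $L$ divisible by $10$, and mark each site $y\in10\Z^d$ independently with probability $s/p_n$, where $p_n=\Prob\{|q|\ge n\}^{2d-1}$. Call the $2d-1$ neighbours of $y+e_1$ other than $y$ the {\em walls} of $y$. A marked site is {\em active} if $|q|\ge n$ on all its walls. At an active site replace $q_y$ by
\begin{equation}\label{gadget}
q_y+\sigma_y-\tilde\sigma_y,\qquad\sigma_y=(q_{y+e_1}-z)^{-1},\quad\tilde\sigma_y=(\tilde q_y-z)^{-1},
\end{equation}
where the $\tilde q_y$ are independent copies of $q$. The determinant remains holomorphic in $z$. Let $f(z;s,w)=L^{-d}\av{\log|Z|}$.

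Condition the walls of $0$ to satisfy $|q|\ge n$. The determinant is then proportional to $q_0-\sigma_0-\Xi_n$ if $0$ is unmarked, and to $q_0-\tilde\sigma_0-\Xi_n$ if it is marked. This defines $\Xi_n$, which does not depend on $q_0$ or $\tilde q_0$. Hence
\begin{equation}\label{ds}
\partial_sf=10^{-d}\av{u(\tilde\sigma_0+\Xi_n)-u(\sigma_0+\Xi_n)} .
\end{equation}
The expression in brackets is bounded uniformly in $n$. Its mean vanishes if $\Xi_n$ is replaced by $\Xi$. Moreover, $\Xi_n-\Xi\to0$ in probability along any sequence converging to a tame state. To see this, impose the conditioning by resampling the walls. The top coefficient in the wall potentials then dominates, and it equals
\[
(q_{e_1}-z)(q_0-\sigma_0-\Xi)\det G_{\Omega\cup\{0\}},
\]
whose last factor is non-zero in the limit by Lemma 3.

Fix $\varepsilon>0$ and put $s_n=w_n/\varepsilon$. Let $w_n\to0$ and then $L_n\to\infty$ fast enough that marks and added entries disappear locally, and that
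\begin{equation}\label{base}
\int_{\cal D}|f(z;0,w)-F(z)|\le Cw_n\quad\text{for }0\le w\le w_n .
\end{equation}
This is possible by Lemma 2, Eq.~(\ref{Wup}), and monotonicity in $w$.

Take $z\in{\cal D}$ and $w\in[0,w_n]$ uniformly at random. For every $s\le s_n$ the mean of $\partial_wf$ is at most $C/\varepsilon+C$. Eq.~(\ref{Wlow}) and periodicity then give, for $k\le n$ and every $x$,
\begin{equation}\label{tame}
R_k^{-d}\av{\log\|G_{x+S_{R_k}}\|_*}\le C_\varepsilon/\lambda_k ,
\end{equation}
after conditioning on an event of probability tending to one. All entries of $G$ are tight, because the Dirichlet resolvent of a cube expresses them through the entries on $S_{R_k}$. So limit states exist, and all of them are tame. By Eq.~(\ref{ds}), the mean of $|\partial_sf|$ tends to zero uniformly in $s\le s_n$. Thus, for large $n$,
\begin{equation}\label{close}
\text{the mean of }|f(z;s_n,w)-F(z)|\text{ is at most }Cw_n ,
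\end{equation}
with $C$ independent of $\varepsilon$. From now on take $s=s_n$, and give $w$ the density $6w(w_n-w)/w_n^3$. Integration by parts and Eq.~(\ref{close}) bound the mean of $\partial_wf$ by $C$. So Eq.~(\ref{tame}) holds with a constant independent of $\varepsilon$.

It remains to bound $\Delta_zf$ from below. Fix $z$, and put $\omega_y=q_y-\tilde\sigma_y$ at the active sites. A value $\omega_y\in{\cal O}$ has two preimages $(q_y,\tilde q_y)$, related by the reflection $\tilde q_y\mapsto2\re z-\tilde q_y$. The derivative $\partial_z\omega_y=-\tilde\sigma_y^2$ takes complex conjugate, non-real values at these two points. By the lower bound on the density of $q$, the density of $\omega_y$ times the conditional variance ${\rm Var}(\partial_z\omega_y|\omega_y)$ is at least $c$ on ${\cal O}$.

Condition on all the $\omega_y$ and on all variables other than the pairs $(q_y,\tilde q_y)$ at active sites. Then $Z$ is fixed and the $\partial_z\omega_y$ are independent. For $t>0$ we get
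\[
\av{\Delta_z\log(|Z|^2+t)}=\av{\frac{4t|\partial_zZ|^2}{(|Z|^2+t)^2}}
\ge\av{\sum_{y\ \rm active}{\rm Var}(\partial_z\omega_y|\omega_y)\,\frac{4t|\partial Z/\partial\omega_y|^2}{(|Z|^2+t)^2}} .
\]
As a function of $\omega_y$, the last fraction tends to $4\pi$ times a unit mass at the zero of $Z$ as $t\to0$. For $y=0$ this zero is $\Xi_n$. By Fatou's lemma,
\[
\int f\,\Delta\chi\ \ge\ cs_n\int\chi(z)\Prob\{\Xi_n\in{\cal O}\}.
\]
Since $\int F\Delta\chi=0$, Eq.~(\ref{close}) shows that the mean of $\chi(z){\bf 1}\{\Xi_n\in{\cal O}\}$ is at most $C\varepsilon$. Let $\varepsilon\to0$ slowly with $n$ and pass to a limit. It is tame by Eq.~(\ref{tame}), and it has the required property because ${\cal O}$ is open. $\Box$

\sect{7} We work in the state of Lemma 4, on the event $\chi(z)>0$. Fix $\omega\in{\cal O}$. Delete $\Omega$ and replace $q_0$ by $\omega$. Let $Q$ be the determinant of this system divided by $Z$, regarded as a polynomial in finitely many potentials $v_y$. At $v=q$ it is non-zero.

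Lemma 3 has the following consequence. Take a large cube and a set $Y$ in its interior, and extract the top coefficient in all potentials of the cube outside $Y$. From a determinant, or from a cofactor indexed by sites of $Y$, we obtain a non-zero multiple of the corresponding quantity for $Y$ alone. We call this {\em isolating} $Y$.

Let $k$ be a polynomial of degree at most one in each variable. Writing $k=\alpha+\beta v_y$, put $I_y(k)=-\im(\alpha\bar\beta)$ for real values of the other variables. It has the sign of the imaginary part of the root in $v_y$. If $I_y(k)\not\equiv0$ for every variable $y$, then the real zero set of $k$ has codimension at least two. Otherwise its projection along some coordinate $v_y$ would have interior points, and $I_y(k)$ vanishes on that projection.

\stat{Lemma 5}{Let $A$ be a finite set at distance at least $10$ from the origin. Almost surely, $Q(v_A)$ has no zeros with all $\im v_y<0$. The same holds for its top coefficient in any subset of the variables.}

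\noindent{\em Proof.} We first show that $I_y(Q)\ge0$ for $y\in A$. Regard it as a polynomial in the potentials $v\in\R^{2d}$ at the neighbours of $y$. It is positive when they are all large, since the root then tends to $z$. Suppose it is negative somewhere. Then it vanishes on a set of codimension one.

At a point of this set, either $\beta=\partial Q/\partial v_y$ vanishes, or $Q=0$ for some real $v_y$. In the second case the determinant vanishes identically in the potential $v_0$ at the origin. Otherwise its root in $v_0$ would lie in ${\cal O}$ for an open set of real potentials, contrary to Lemma 4. So the $2\times2$ matrix of its coefficients in $(v_0,v_y)$ is singular. By the Desnanot--Jacobi identity, one of the cofactors $m_{0y}$, $m_{y0}$ vanishes. Thus one of the polynomials $\beta,m_{0y},m_{y0}$ has a real zero set of codimension at most one.

Let $x$ be any neighbour of $y$. Isolating $\{0,x\}$ turns $\beta$ into a non-zero multiple of $v_x-z$. For the cofactors, take a shortest path from $0$ to $y$ which avoids $\Omega$, $x$, and the neighbours of $x$ other than $y$. It exists because $d\ge2$. Isolating this path together with $x$ again gives a non-zero multiple of $v_x-z$. As $z$ is not real, $I_x\not\equiv0$ for all three polynomials, for almost all values of the remaining potentials. This is a contradiction.

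By resampling, $I_y(Q)\ge0$ for all real $v_A$. The inequality passes to top coefficients, and isolating $\{0,y\}$ shows that $I_y\not\equiv0$ for each of them.

Now use induction on the number of variables. Write one of these polynomials as $\alpha+\beta v_y$. By induction $\beta$ has no zeros in the product of lower half-planes. Its real zero set has codimension at least two, and its top coefficient is non-zero. So for generic real $x$ and generic $p$ with positive coordinates, $-\alpha/\beta$ is bounded on the half-plane $\{x+tp:\im t\le0\}$. Its imaginary part is non-negative for real $t$, and hence for $\im t<0$. By continuity, $\im(-\alpha/\beta)\ge0$ on the whole product. $\Box$

\medskip
Let $A$ be the three outermost layers of $\Lambda_R$, and put $P(t)=Q(q_A+t)$. We estimate $P(-ie^T)$ in two ways, where $T=C_0R$ and $C_0$ is a large constant.

For the upper bound, expand in the edges crossing the boundary of $\Lambda_R$. After $g$ is conjugated away, the modified matrix in $\Lambda_R$ has imaginary part at most $-\im z-e^T{\bf 1}_A$. So the block of its inverse on $A$ has norm at most $e^{-T}$. A minor with $k$ boundary rows and columns deleted is therefore at most $e^{k(CR-T)}\le1$ times the determinant, in modulus. The logarithm of the modulus of this determinant is $T|A|+R^d\Phi+o(R^d)$. By Eq.~(\ref{out}),
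\begin{equation}\label{upper}
\log|P(-ie^T)|\le T|A|-R^d(F-\Phi)+o(R^d)
\end{equation}
in probability, along the sequence of scales.

For the lower bound, conjugate $g$ away on all of $\Z^d$, so that every hop equals $-1$. Let $A'\subset A$. With $A\setminus A'$ deleted, the determinant is proportional to $\det(t+B)$, where $B$ is the Schur complement onto $A'$. By Lemma 5 its roots $t_j$ have $\im t_j\ge0$. This gives Sz\'asz's inequality
\begin{equation}\label{szasz}
\sum|t_j|^2=\re\sum t_j^2+2\sum(\im t_j)^2\le|\tr B^2|+2|\tr B|^2 .
\end{equation}

Let $G^o$ be the inverse obtained by deleting $\Lambda_R$. Call a quantity {\em moderate} if it is at most $R^C$ with probability tending to one. The $q_x$ and the principal minors of $G^o$ of size at most two are moderate, simultaneously for all sites near $\Lambda_R$. Indeed, each such minor is a product of factors $1/(q_x-v)$, with $v$ unaffected by resampling $q_x$. Hence $G^o(x,y)G^o(y,x)$ is moderate as well. We also need to control $J(x,y)=G^o(x,y)+G^o(y,x)$.

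Let $x$ lie just outside a face of $\Lambda_R$, at distance at least $10$ from the other faces. Let $y,y'$ be distinct neighbours of $x$ in the plane parallel to the face. The sites of $\Lambda_R$ adjacent to $y$ and $y'$ are the ends of a five-site path $A'$ through the second layer. These ends are not adjacent, so $\tr B$ and $\tr B^2$ are moderate. By Eq.~(\ref{szasz}), so is $\det B$. But $\det B$ is $\pm J(y,y')$ plus moderate terms. Hence $J(y,y')$ is moderate.

Let $x'$ be the outward neighbour of $x$, and put $v=q_x-z$. The equations $MG^o=G^oM=I$ at $x$ give
\[
G^o(x',x')=v^2G^o(x,x)-v-v\sum_yJ(x,y)+\sum_{y,y'}G^o(y,y'),
\]
where $y,y'$ run over the neighbours of $x$ in the plane. Since $|v|\ge\im z$, the sum $\sum_yJ(x,y)$ is moderate.

Now choose a different $A'$. It consists of the second and third layers, the even sites of the first layer at distance at least $10$ from the other faces, and all their neighbours in the first layer. Then $|A\setminus A'|=O(R^{d-2})$. The interior of the cube contributes a bounded matrix to $B$, supported on the third layer. The only terms of $\tr B$ and $\tr B^2$ which are not individually moderate are the $2J(x,y)$ over edges of the first layer inside $A'$. Grouped by their even endpoints, these form the sums just estimated. So all roots are moderate, and
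\[
|\det(B-ie^T)|\ge\big(e^TR^{-C}\big)^{|A'|}\,|\det(B-i)| .
\]

Restore the sites of $A\setminus A'$ one at a time. By Lemma 5, each contributes a factor which maps the lower half-plane of $t$ holomorphically into itself. By the Schwarz--Pick lemma, its modulus at $-ie^T$ is at least $e^{-T}$ times its modulus at $-i$. Finally, $|P(-i)|\ge|P(0)|$, and $P(0)$ is non-zero and independent of $R$. Therefore
\[
\log|P(-ie^T)|\ge T|A|-CR^{d-1}\log R
\]
with probability tending to one. Since $F>\Phi$ on ${\cal D}$, this contradicts Eq.~(\ref{upper}). Theorem 1 is proved.

\sect{8} We turn to Theorem 2. Fix a non-real $z$ with $F(z)=\Phi(z)$. Let $G_0$ be the resolvent of the Hermitian operator on $\Z^d$. We use two standard facts, valid on any subset of the lattice \cite{AW}. The resolvent obeys the Combes--Thomas bound $Ce^{-c|x-y|}$, and cutting $k$ edges changes $\log|\det|$ by $O(k)$. In particular, the mean of $\log|\det|$ in a cube of side $R$ is $R^d\Phi+O(R^{d-1})$.

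Put $\ell(x,y)=-\log|G_0(x,y)|\ge-C$. By Eq.~(\ref{tri}), $\ell$ satisfies the triangle inequality up to errors with exponential tails. For neighbours $x,y$, the variable $\ell(x,y)$ itself has exponential tails, on any subset of the lattice. To see this, let $U$ consist of $x,y$ and their neighbours. Apply Eq.~(\ref{poly}) to the cofactor, using its top coefficient in $U\setminus\{x,y\}$, and note that $|\det(G_0)_U|\ge\prod_U(C+|q|)^{-1}$.

We first show that
\begin{equation}\label{decay}
\av{\max_{|x|\le R}\big(|g\cdot x|-\ell(0,x)\big)^+}=o(R).
\end{equation}
For $x\in\Z^d$, the means of $\ell(0,nx)/n$ tend to a limit $\gamma(x)$ by subadditivity. Splitting the segment into long pieces and using the ergodic theorem gives $\av{(\ell(0,nx)/n-\gamma(x))^+}\to0$. So $\ell(0,nx)/n\to\gamma(x)$ in mean.

The increments of $\ell(0,\cdot)$ along edges are bounded in every $L^p$. Cover $\{|x|\le R\}$ by cubes of side $\varepsilon R$. By Morrey's inequality with $p=2d$, the largest oscillation over these cubes has mean at most $C\varepsilon^{1/2}R$. Thus Eq.~(\ref{decay}) follows once we show that $\gamma(x)\ge g\cdot x$ for all $x\ne0$.

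Take $L=[e^{\sqrt n}]$. Choose $k\ge cL^dn^{-2d}$ points $x_i$ on the torus, at distance at least $n^2$ from each other and from the coordinate hyperplanes. Let $D$ be the minor of $M$ with the columns $x_i$ and the rows $x_i+nx$ deleted. By Eq.~(\ref{gauge}), the stationarity of $h$, and Eq.~(\ref{rate}),
\[
\av{\log|D|}\le L^d\Phi+CL^{d-1/2}+Ck\log L .
\]

For a lower bound, take the top coefficient of $D$ in the potentials on the hyperplanes. By Eq.~(\ref{poly}), this costs $O(L^{d-1})$. The coefficient is, up to sign, the Dirichlet determinant times $e^{kng\cdot x}$ times a $k\times k$ minor of the Hermitian Dirichlet resolvent. Up to errors $e^{-cn^2}$, that $k\times k$ matrix is diagonal with entries $G_0(x_i,x_i+nx)$.

Outside an event of probability $e^{-cn^{3/4}}$, all these entries exceed $e^{-n^{7/4}}$ in modulus. The exceptional event is negligible. Indeed, minors of the Hermitian matrix have integer coefficients in the $q_x-z$, so by Eq.~(\ref{poly}) their logarithms are $O(L^d)$ in $L^2$. Hence
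\[
\av{\log|D|}\ge L^d\Phi-CL^{d-1}+k\big(ng\cdot x-\av{\ell(0,nx)}-o(1)\big).
\]
Dividing by $kn$ and comparing the two bounds gives $\gamma(x)\ge g\cdot x$. This proves Eq.~(\ref{decay}).

By reflection we may assume that all $g_j\ge0$. Let $G(x,y)=e^{g\cdot(y-x)}G_0(x,y)$, an inverse of $M$. Take the datum $b_*$ of Eq.~(\ref{sat}) in $\Lambda=\Lambda_R$. Let ${\cal A}$ be its set of deleted rows and ${\cal B}$ its set of deleted columns, each enlarged by $\Lambda_{R+2}\setminus\Lambda$. Jacobi's formula gives $|\det G({\cal B},{\cal A})|=|D_\Lambda(b_*)\det G_{\Lambda_{R+2}}|$. So
\[
\av{\log|\det G({\cal B},{\cal A})|}\ge R^d(a-\Phi)-CR^{d-1}.
\]

Let $\varphi=G\xi$, where $\xi$ is an independent standard complex Gaussian vector on ${\cal A}$. We estimate the mutual information ${\cal I}(q;\varphi_{\cal B})$. The differential entropy of $\varphi(x)$ is at most $3\av{\log(1+|\varphi(x)|)}+C$, which is $o(R)$ by Eq.~(\ref{decay}). Given $q$, the vector $\varphi_{\cal B}$ is Gaussian, with entropy $2\log|\det G({\cal B},{\cal A})|+O(R^{d-1})$. Therefore
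\begin{equation}\label{info}
{\cal I}(q;\varphi_{\cal B})\le2R^d(\Phi-a)+o(R^d).
\end{equation}

Divide $\Lambda$ into the layers $x_1+\dots+x_d=k$. The matrix of $D_\Lambda(b_*)$ is block triangular, and its invertible blocks join the rows of one layer to the columns of the next. So $\varphi$ on layer $k$ is determined by $\varphi_{\cal B}$ and the potentials on the earlier layers. The chain rule and the independence of the $q_x$ give
\[
{\cal I}(q;\varphi_{\cal B})\ge\sum_x{\cal I}(q_x;Y_x),\qquad Y_x=\varphi(x+e_1-e_2)/\varphi(x),
\]
where the sum is over sites at distance at least $5$ from the boundary.

Let $\varphi^x$ be the solution with $x$ deleted. The Schur complement formula gives
\[
Y_x=\beta+\lambda(q_x-v),\qquad \lambda=-\varphi^x(x+e_1-e_2)\Big/\sum_{y\ne x}M(x,y)\varphi^x(y).
\]
Here $\beta,\lambda,v$ do not depend on $q_x$, and $|\beta|,|v|\le C$. The argument for Eq.~(\ref{tri}) also gives $|G(y,y')\varphi(y')|\le K|\varphi(y)|$. Hence ratios of $\varphi$ at neighbouring sites are tight, and the same holds for $\varphi^x$.

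Short paths around $x$ now give a constant $t$ such that each of the events $|Y_x|\le t$ and $|\lambda|\ge1/t$ has probability at least $3/4$. Given that $|q_x|$ exceeds a large constant, the first event has probability at most $1/4$. By Pinsker's inequality, ${\cal I}(q_x;Y_x)\ge c$, uniformly in $x$ and $R$. Comparison with Eq.~(\ref{info}) gives $\Phi>a$. Theorem 2 is proved.

\sect{9} We close with an example and some limitations. For the Cauchy density $b/\pi(q^2+b^2)$, Lloyd's formula for the density of states (see \cite{M}) gives
\[
\Phi(z)=\int_{[0,2\pi]^d}\log\Big|\re z+i(|\im z|+b)+2\sum_j\cos\theta_j\Big|\frac{d\theta}{(2\pi)^d}.
\]
If $a>\Phi(0)$, the explicit curve $\Phi(z)=a$ has non-real points. By Eq.~(\ref{sp}), each of them has a neighbourhood in which every disc contains a positive limiting fraction of the eigenvalues.

Theorem 1 also classifies the gaps in the limit spectrum. On each component of its complement, either $F=\Phi$ or $F=a$. Equivalently, $\int(z'-z)^{-1}d\nu(z')$ either has its Hermitian value or vanishes. These are the two alternatives found in \cite{GK} outside and inside the contours. For $d\ge2$ no third kind of gap appears, and off the real axis the two kinds cannot touch.

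Our results concern the support of $\nu$. We have not shown that the non-real part of $\nu$ is absolutely continuous, and we have no explicit equation for the boundary of ${\cal U}$. Arbitrarily large values of the potential were used in Sections 6 and 8, so bounded potentials, including the uniform distribution, are not covered.

\end{document}
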